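# Robust fitting of curved surfaces in unknown colored impulsive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit polynomial model, such as a conic or an ellipsoid, must often be fitted to points whose coordinates all contain errors. Robust total least squares (TLS) was proposed for errors that are impulsive, colored in an unknown way, and mixed with outliers. It can reduce their effect, but no criterion that averages a loss over the points can remove it.

It is shown here that the effect can nevertheless be removed, with no loss in the rate of convergence. The noise may be any linear mixture of independent sources. The mixing matrix and the source distributions are unknown, there may be more sources than dimensions, and no moments need exist. From $N$ points, of which a fraction $\epsilon$ are arbitrary outliers, a curved algebraic surface is estimated up to translation with error $O(\epsilon+N^{-1/2})$, uniformly in the noise. For ellipsoids this is the minimax rate. A special case answers an open question on the radius of a noisy sphere.

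# 1 Introduction

TLS finds the true hyperplane when the errors are uncorrelated and have equal variances. Oja and Wang [12] considered three departures from this situation: impulsive noise, colored noise of unknown covariance, and outliers. They replaced the squared distance by a robust function, minimized it with a nonlinear neuron, and obtained improved fits of lines and ellipsoids. Their work leaves a basic question. Can the *true* surface be recovered under such disturbances, and how accurately?

Later work answers this when the noise is partly known. For Gaussian noise whose covariance is known, or known up to a factor, the bias of polynomial fitting can be corrected [8, 16]. With known covariance, the rate $N^{-1/2}$ holds for the equations of general algebraic sets [4]. Parametric noise families are treated in [15]. Schennach and Hu [14] identified nonlinear regression curves when the two coordinate errors are independent. Gassiat, Le Corff and Lehéricy [3] showed that deconvolution is possible when the noise consists of two independent blocks of coordinates.

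The closest result is that of Capitao-Miniconi and Gassiat [2]. For noise with independent coordinates and finite variance, they estimated the radius of a sphere at rate $N^{-1/2+\gamma}$ for every $\gamma>0$. They left open whether $N^{-1/2}$ is attainable.

In these nonparametric results, the directions in which the noise is independent are given in advance. For colored noise they are unknown. This paper obtains the rate $N^{-1/2}$ without knowing them, without moment conditions, and for surfaces of any degree in any dimension. It also obtains the optimal dependence on the fraction of outliers.

Section 2 defines the model and shows why averaged criteria fail. Section 3 gives a new criterion and the main theorems. Section 4 applies them to curves and ellipsoids, and Section 5 contains conclusions. The longer proofs are in the Appendix.

# 2 The fitting problem

Let $n,m\ge2$. The surface $V\subset\mathbb R^n$ is the zero set of a real polynomial of degree $m$,

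$$P(x)=\sum_{|\alpha|\le m}w_\alpha x^\alpha,\qquad \|P\|^2=\sum_\alpha w_\alpha^2=1. \tag{1}$$

A noise-free point $s$ has an unknown distribution $\mu$ on $V$. The measured point is

$$x=s+\xi,\qquad \xi=\xi_1a_1+\dots+\xi_ra_r . \tag{2}$$

Here $s,\xi_1,\dots,\xi_r$ are independent. The unit vectors $a_j$ and the distributions of the real sources $\xi_j$ are arbitrary and unknown. For example, $\xi$ may be Gaussian noise of any covariance plus Cauchy impulses passed through an unknown finite filter. We use only an upper bound $r$ on the number of sources and a scale $R$ such that

$$|s|\le R,\qquad \Pr\{|\xi|>R\}\le 1/10. \tag{3}$$

After $N$ independent points have been drawn, an adversary may inspect them and replace any $\epsilon N$ of them. The resulting observations are $x^1,\dots,x^N$.

Write $\hat\mu(t)=\int e^{it\cdot x}d\mu(x)$, an entire function of $t\in\mathbb C^n$. The pair $(P,\mu)$ is called *admissible* if the following conditions hold.

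- **(C1) The surface is curved.** The polynomial $P$ is irreducible, and the Gaussian curvature of $V$ is nonzero at some point where $\nabla P\neq0$. For each direction, the straight lines of that direction contained in $V$, if any, lie in one hyperplane.
- **(C2) The points are spread out.** The measure $\mu$ gives no mass to any real analytic submanifold of dimension at most $n-2$.
- **(C3) The signal has no one-dimensional factor.** The function $\hat\mu$ does not vanish identically on any complex hyperplane $a\cdot t=z$, where $a$ is a real unit vector and $z\in\mathbb C$.

Condition (C3) is a version of the dependence condition of [3]. It holds automatically on quadrics and strictly convex surfaces (Section 4). The measure $\mu$ need not have a density, and it may occupy an arbitrarily small patch. Some condition like (C1) is unavoidable, since a signal on a straight line is itself one more source.

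The noise can absorb a translation. The error of a fitted polynomial $P'$ is therefore measured by

$$d(P',P)=\inf_{c\in\mathbb R,\ \tau\in\mathbb R^n}\|cP'(\cdot+\tau)-P\|. \tag{4}$$

Least squares, TLS and robust TLS each minimize the average of some loss $f(x,P)$. No choice of the loss solves our problem.

*Proposition 1.* Let $\mu_1,\mu_2$ be uniform on two different spheres $P_1=0$, $P_2=0$ centered at the origin. There is no locally bounded measurable loss $f$ such that, for both signals and every bounded noise with independent symmetric coordinates, $E\{f(x,P)\}$ is strictly smaller at the true sphere than at the other.

*Proof.* Put $F=f(\cdot,P_1)-f(\cdot,P_2)$. Let $\nu_b$ be the distribution of $(\pm b_1,\dots,\pm b_n)$ with independent fair signs. We would have

$$\int F\,d(\mu_1*\nu_b)<0<\int F\,d(\mu_2*\nu_b)\quad\text{for all } b.$$

Average the left side over $b\sim\mu_2$ and the right side over $b\sim\mu_1$. Both averages equal $\int F\,d(\mu_1*\mu_2)$, a contradiction. ∎

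# 3 A criterion for unknown noise

## 3.1 The criterion

Let $B$ be the real ball $|t|\le1/(10R)$, and let $\|\cdot\|_B$ be the root mean square over $B$. By eq. (3), the characteristic function of $x$ is within $0.4$ of $1$ on $B$. Independence gives

$$\log E\{e^{it\cdot x}\}=\log\hat\mu(t)+\sum_{j=1}^r k_j(a_j\cdot t), \tag{5}$$

with continuous complex functions $k_j$. Let $\mathcal H_r$ be the set of all such sums of $r$ ridge functions, with arbitrary directions.

The left side of eq. (5) is estimated by

$$L_N(t)=\log\operatorname{clip}\Big(\frac1N\sum_{l=1}^N e^{it\cdot x^l}\Big), \tag{6}$$

where clip denotes the nearest point of the disc $|z-1|\le1/2$. The logarithm is applied after averaging, which takes the method outside the scope of Proposition 1.

Let $\mathcal M$ be a compact set of admissible pairs of degree $m$ with supports in $|x|\le R$. Compactness refers to convergence of coefficients and weak convergence of measures. The estimate $\hat P$ is the polynomial in any minimizer over $\mathcal M$ of

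$$J_r(P',\mu')=\inf_{h\in\mathcal H_r}\|L_N-\log\hat\mu'-h\|_B. \tag{7}$$

## 3.2 Accuracy of the fit

*Theorem 1.* For every $(P,\mu)\in\mathcal M$ and every $r$ there is a constant $C$ with the following property. For every noise satisfying eqs. (2), (3), and all $N$, $\epsilon$ and $u>0$, with probability at least $1-e^{-u}$,

$$d(\hat P,P)\le C\Big(\epsilon+\sqrt{\frac{1+u}{N}}\Big). \tag{8}$$

Moreover:

(a) If the degree $m$ parts of all polynomials in $\mathcal M$ are definite forms, one constant $C$ serves for all of $\mathcal M$.

(b) If the sources are symmetric and the $k_j$ in eq. (7) are restricted to be real, the bound holds with $\tau=0$ in eq. (4).

The constant does not deteriorate when directions $a_j$ merge, or when sources become weak or nearly Gaussian. Thus the surface is estimated at the parametric rate even when the mixing matrix cannot be identified.

Theorem 1 follows from a deterministic inequality.

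*Theorem 2.* For every $(P,\mu)\in\mathcal M$ and every $r$ there is a constant $C$ such that, for all $(P',\mu')\in\mathcal M$ and $h\in\mathcal H_{2r}$,

$$d(P',P)\le C\,\|\log\hat\mu'-\log\hat\mu-h\|_B. \tag{9}$$

In case (a), $C$ is uniform on $\mathcal M$. For real $h$, one may take $\tau=0$ in eq. (4).

*Proof of Theorem 1.* Before contamination, the empirical characteristic function has expected squared error at most $1/N$ in $\|\cdot\|_B$. Replacing one point changes it by at most $2/N$. Clipping does not increase the error, and the logarithm has Lipschitz constant $2$ on the disc. By the bounded differences inequality, with probability at least $1-e^{-u}$ the distance of $L_N$ from eq. (5) is at most

$$\delta=4\epsilon+2(1+\sqrt{2u})/\sqrt N. \tag{10}$$

Then $J_r\le\delta$ at the true pair, and hence at the minimizer. The infimum over $h$ of the norm in eq. (9) is therefore at most $2\delta$. Symmetric sources give real $k_j$, which yields (b). ∎

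If $\epsilon=O(N^{-1/2})$, no bound on $r$ is needed. Minimize $r'(J_{r'}+N^{-1/2})$ over $r'\geq1$ as well. Comparison with the true model gives $r'\le r(1+\sqrt N\delta)$ and $J_{r'}\le r(\delta+N^{-1/2})$. Theorem 2 then gives an error $O(N^{-1/2})$ in probability.

## 3.3 Noise cannot imitate a change of shape

Put $D=-i\nabla$ and $\phi=\hat\mu$. Since $\mu$ lies on $V$, we have $P(D)\phi=0$. For a sphere this is the Helmholtz equation used in [2]. Define

$$\mathcal L(K,Q)=P(D)(\phi K)+Q(D)\phi . \tag{11}$$

A second model, with polynomial $P+Q$ and transform $\phi e^K$, satisfies

$$\mathcal L(K,Q)=-P(D)\big(\phi(e^K-1-K)\big)-Q(D)\big(\phi(e^K-1)\big). \tag{12}$$

The right side is of second order in $(K,Q)$.

The noise is eliminated by differentiation, as in the Darmois–Skitovich theory [7]. For a list $\omega=(a_1,\dots,a_{2r})$ of unit vectors, not necessarily distinct, let

$$\mathcal G_\omega=\Big\{\prod_{j=1}^{2r}(b_j\cdot\nabla):\ b_j\text{ is a column of }I-a_ja_j^T\Big\}. \tag{13}$$

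These operators annihilate all ridge sums with directions $\omega$. The central result says that the resulting linear system allows only translation and normalization.

*Theorem 3.* Let $(P,\mu)$ be admissible, let $Q$ be a polynomial, and let $K$ be holomorphic on a ball in $\mathbb C^n$. If $\mathcal L(K,Q)=0$ and $GK=0$ for all $G\in\mathcal G_\omega$, then $K$ is affine.

Theorem 3 is proved in sections A1–A4 of the Appendix. Theorem 2 is deduced from it in A5 and A6.

# 4 Examples

Condition (C3) is checked with the following result, proved in A7.

*Proposition 2.* Assume (C1) and (C2). Then (C3) holds in each of these cases:

1. $m=2$.
2. The support of $\mu$ lies on the boundary of a strictly convex body.
3. $\mu$ has a semialgebraic density with respect to surface area.

## 4.1 Curve fitting

In the plane, (C1) holds for every irreducible curve of degree at least two with a regular real point. Condition (C2) says that $\mu$ has no atoms. Thus Theorem 1 covers every bounded nonatomic distribution on a nondegenerate conic.

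It also covers uniform sampling of an arc of any such curve of higher degree. One instance is polynomial regression with a uniform design and mutually dependent, heavy-tailed errors in both variables.

## 4.2 Ellipsoid fitting

Let $\mathcal M$ consist of the ellipsoids in $|x|\le R$ with semiaxes bounded below, and all distributions on them with surface density below a fixed bound. This class is compact and admissible. By Theorem 1(a), the matrix defining the ellipsoid is estimated with error $O(\epsilon+N^{-1/2})$, uniformly in the signal and the noise.

Any other weakly compact class of absolutely continuous distributions can be used instead. Taking spheres, $\epsilon=0$, and the coordinate axes as the $a_j$ answers the question of [2].

The standard two-point argument shows that the rate cannot be improved. Take uniform distributions on two concentric spheres whose radii differ by $\kappa$, and known noise $N(0,\sigma^2I)$. For one observation, the Kullback–Leibler divergence is at most $\kappa^2/(2\sigma^2)$ and the total variation distance is at most $\kappa/\sigma$.

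If $\kappa=\sigma/(2\sqrt N)$, the two samples are within $1/4$ in total variation. If $\kappa=\sigma\epsilon/4$, they can be coupled to differ in at most $\epsilon N$ points with probability at least $3/4$, and the adversary can then make them equal. In either case, every estimator misses one of the radii by at least $\kappa/2$ with probability at least $3/8$.

# 5 Conclusions

Curvature separates a signal from colored impulsive noise. With an unknown mixture of arbitrary independent sources, an admissible surface can be fitted at the rate $\epsilon+N^{-1/2}$, which cannot be improved for ellipsoids even when the noise is known and Gaussian. An averaged robust loss cannot achieve this.

The result is statistical. Its constants are not explicit, and the signal is assumed bounded. No efficient algorithm or neural learning rule for eq. (7) is claimed.

# References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

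[2] J. Capitao-Miniconi and E. Gassiat. "Deconvolution of spherical data corrupted with unknown noise". *Electron. J. Statist.*, 17, 2023. arXiv:2203.00654.

[3] E. Gassiat, S. Le Corff, and L. Lehéricy. "Deconvolution with unknown noise distribution is possible for multivariate signals". *Ann. Statist.*, 50: 303–323, 2022.

[4] A. González-Sanz, G. Mordant, Á. Samperio, and B. Sen. "Estimation of algebraic sets: extending PCA beyond linearity". arXiv:2508.01976, 2025.

[5] W. K. Hayman. *Meromorphic Functions*. Oxford University Press, 1964.

[6] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[7] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[8] A. Kukush, I. Markovsky, and S. Van Huffel. "Consistent estimation in an implicit quadratic measurement error model". *Comput. Statist. Data Anal.*, 47: 123–147, 2004.

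[9] R. G. Lane and R. H. T. Bates. "Automatic multidimensional deconvolution". *J. Opt. Soc. Am. A*, 4: 180–188, 1987.

[10] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[11] J. Nečas. "Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives". In *Équations aux dérivées partielles*, Presses de l'Université de Montréal, 1966.

[12] E. Oja and L. Wang. "Robust fitting by nonlinear neural units". *Neural Networks*, 9: 435–444, 1996.

[13] J. F. Ritt. *Differential Algebra*. American Mathematical Society, 1950.

[14] S. M. Schennach and Y. Hu. "Nonparametric identification and semiparametric estimation of classical measurement error models without side information". *J. Amer. Statist. Assoc.*, 108: 177–186, 2013.

[15] O. M. Sleem, S. Kiani, and C. M. Lagoa. "RAIN-FIT: learning of fitting surfaces and noise distribution from large data sets". arXiv:2604.03491, 2026.

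[16] K. Usevich and I. Markovsky. "Adjusted least squares fitting of algebraic hypersurfaces". *Linear Algebra Appl.*, 502: 243–274, 2016.

# Appendix

To prove Theorem 3, we show in turn that $K$ is entire, of exponential type zero, a polynomial, and affine. If its ball is centered at $t_0$, replacing $\mu$ by $e^{it_0\cdot x}\mu$ moves the center to $0$. This preserves the null sets and (C3). We therefore allow this complex measure in A1–A4. Write $S=\operatorname{supp}\mu$ and $\partial_a=a\cdot\nabla$.

**A1. Slices of the surface.** Two facts are used repeatedly.

(F1) A polynomial not divisible by $P$ is nonzero $\mu$-almost everywhere. Indeed, its zeros on $V$ form an algebraic set of dimension at most $n-2$.

(F2) If $A$ is a nonzero homogeneous polynomial, then $A(\nabla P)\ne0$ almost everywhere. Indeed, the normals of $V$ fill an open set of directions, so (F1) applies.

Fix a real unit vector $a$, and write $x=va+y$ and $t=za+t'$ with $y,t'\perp a$. Put $P_y(v)=P(va+y)$, which depends on $v$ by (F2). Its leading coefficient and discriminant are nonzero polynomials in $y$. Almost all of $\mu$ therefore lies over balls $O\subset a^\perp$ where neither vanishes. Call these balls *regular*.

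Over a regular ball, the real roots of $P_y$ are analytic functions $h_\nu(y)$. The part of $\mu$ on the sheet $v=h_\nu(y)$ projects to a measure $\rho_\nu$. By (C2), a nonzero analytic function on $O$ is nonzero $\rho_\nu$-almost everywhere.

(F3) For $\zeta\ne0$, the polynomial $P(x+\zeta a)-P(x)$ is nonzero and has degree less than $m$. It cannot vanish on a sheet. In particular, no difference of two distinct roots $h_\nu$ is constant.

For a compactly supported distribution $\Gamma$ on $\mathbb R^n$, define a distribution in $y$ by $\langle\Gamma_z,\chi\rangle=\langle\Gamma,e^{izv}\chi(y)\rangle$. Its Fourier transform is $\hat\Gamma(za+t')$. Condition (C3) says that $\mu_z\ne0$ for every $z$. On a regular ball,

$$\mu_z=\sum_\nu e^{izh_\nu}\rho_\nu. \tag{14}$$

*Lemma 1.* Let $O$ be regular, with $|\rho_1|(O)>0$, and let $\mathcal W$ be a finite-dimensional space of distributions on $O$. After restriction to a smaller ball $O$ of positive $|\rho_1|$-mass, the following hold.

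(i) No nonzero $w\in\mathcal W$ vanishes near a point of $O\cap\operatorname{supp}\rho_1$.

(ii) For $z$ outside a discrete set, $\sum_\nu e^{izh_\nu}w_\nu=0$ with $w_\nu\in\mathcal W$ implies that all $w_\nu=0$.

*Proof.* Choose the smaller ball to minimize the dimension of the restricted space. This gives (i).

For (ii), one good value of $z$ suffices, because a determinant of pairings with test functions is then a nonzero entire function. Suppose that every $z=-ik$, $k=1,2,\dots$, admits a relation, normalized by $\max_\nu\|w_\nu^k\|=1$. Along a subsequence, $k^{-1}\log\|w_\nu^k\|\to\tau_\nu\in[-\infty,0]$.

By (F3), there is a point of $O\cap\operatorname{supp}\rho_1$ at which a single $\nu$ maximizes $\tau_\nu+h_\nu$. Divide the relation by $e^{kh_\nu}\|w_\nu^k\|$. It follows that $w_\nu^k/\|w_\nu^k\|\to0$ near this point, contradicting (i). ∎

Let $M_\varrho(c)$ denote the average of $\log^+|c(z)|$ over $|z|=\varrho$. The next lemma recovers a slice from finitely many small frequencies, with no exponential loss.

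*Lemma 2.* Given finitely many compactly supported distributions $\Gamma$ and $\kappa>0$, there are finitely many real $t_l'\perp a$ with $|t_l'|<\kappa$ such that each $\Gamma$ satisfies

$$\Gamma_z=\sum_l c_l(z)\,\hat\Gamma(za+t_l'). \tag{15}$$

The $c_l$ are meromorphic functions, common to all the $\Gamma$, whose values are distributions supported in a fixed compact set. For each test function $\chi$, the function $\langle c_l(z),\chi\rangle$ is a quotient of entire functions of exponential type, and its $M_\varrho$ is $o(\varrho)$.

*Proof.* Form the matrix with entries $\hat\Gamma(za+t_l')$, treating the $t_l'$ as real variables. Take a minor $\Delta$ of the largest possible size that is not identically zero. All larger minors vanish. Cramer's rule gives eq. (15) with $c_l=\Delta_l/\Delta$, where row $l$ is replaced by the $\Gamma_z$ in $\Delta_l$.

As a function of $z$, $\Delta$ is the Fourier transform of a distribution on $\mathbb R$ that depends analytically on the $t_l'$. Let $I$ be the smallest compact interval containing all these supports. For almost every choice of the $t_l'$, the support has convex hull exactly $I$. To see this, choose test functions supported within $1/k$ of either endpoint whose pairings are nonzero analytic functions of the $t_l'$, and avoid their countably many zero sets. Fix such a choice with $|t_l'|<\kappa$.

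By Fourier inversion of $\chi$, the function $\langle\Delta_l,\chi\rangle$ is a superposition of minors $\Delta$. It is thus the transform of a distribution supported in $I$. By the Paley–Wiener theorem, both it and $\Delta$ are bounded by

$$C(1+|z|)^C\exp\big(\max_{v\in I}\operatorname{Re}(izv)\big).$$

The logarithm of this bound has average $|I|\varrho/\pi+O(\log\varrho)$ over $|z|=\varrho$.

The Titchmarsh–Cartwright theorem [10, Lecture 17] says that $\Delta$ has $|I|\varrho/\pi+o(\varrho)$ zeros in $|z|\le\varrho$. By Jensen's formula, $\log|\Delta|$ also has average $|I|\varrho/\pi+o(\varrho)$. Subtracting the two averages proves the lemma. ∎

**A2. The solution is entire.** Keep one vector $a_j$ from each line occurring in $\omega$. The symbols of $\mathcal G_\omega$ generate the product of the ideals of these lines, with multiplicities. Let $\mathcal J_j$ be this product with the factors of line $j$ omitted.

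The $\mathcal J_j$ have no common nonzero complex root. By Hilbert's Nullstellensatz, their sum contains all monomials of some fixed degree. An operator from $\mathcal J_j$ maps $K$ to a function that is polynomial in the variables orthogonal to $a_j$. Hence all derivatives of $K$ of some fixed order are sums of such functions. Taylor's formula with integral remainder gives

$$K=\sum_jK_j,\qquad K_j(za_j+t')=\sum_{|\beta|\le p}Y_{j\beta}(z)\,t'^\beta, \tag{16}$$

for some $p$, with all $Y_{j\beta}$ holomorphic in a disc $|z|<\varrho_0$.

Choose $\theta\in(0,1)$ with $|a_j\cdot a_k|\le\theta$ for $j\neq k$. Put $\kappa=\min\{1,(1-\theta)\varrho_0/2\}$. Fix $j$ and drop it from $a_j$ and $Y_{j\beta}$. The equation $\mathcal L(K,Q)=0$ becomes

$$T:=P(D)(\phi K_j)=-Q(D)\phi-\sum_{k\ne j}P(D)(\phi K_k). \tag{17}$$

The functions $\phi K_j$ and $T$ are the Fourier transforms in $y$ of

$$U(z)=\sum_\beta Y_\beta(z)(i\partial_y)^\beta\mu_z,\qquad F(z)=P_y(D_z)U(z). \tag{18}$$

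By Leibniz's rule, $F(z)$ is a linear combination of the slices of the distributions $(\partial_a^kP)(i\partial_y)^\beta\mu$. Lemma 2 therefore gives

$$F(z)=\sum_lc_l(z)\,T(za+t_l'). \tag{19}$$

On a regular ball we have $U=\sum e^{izh_\nu}W_\nu$ and $F=\sum e^{izh_\nu}X_\nu$, where

$$W_\nu=\sum_\beta Y_\beta(z)(i\partial_y-z\nabla h_\nu)^\beta\rho_\nu,\qquad X_\nu=P_y(h_\nu+D_z)W_\nu. \tag{20}$$

These take values in a fixed space $\mathcal W$ whose dimension is bounded in terms of $n,m,p$. Give the label $1$ to any sheet carrying mass, and shrink the ball as in Lemma 1. There are then polynomial matrices $\Xi,\Theta$ and a nonzero polynomial $\varpi$ such that

$$D_zW_1=\Xi(D_z)X_1,\qquad \varpi(z)Y=\Theta(z)W_1. \tag{21}$$

For the first relation, multiplication by $P_y(h_1+\zeta)/\zeta$ is injective on $\mathcal W$ for every $\zeta\in\mathbb C$, including $0$. This follows from (F1)–(F3) and Lemma 1(i). A polynomial matrix that is injective at every point has a polynomial left inverse.

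For the second relation, $z^{-|\beta|}(i\partial_y-z\nabla h_1)^\beta\rho_1$ tends to $(-\nabla h_1)^\beta\rho_1$ as $z\to\infty$. These limits are linearly independent by (F2). The polynomial matrix mapping $Y$ to $W_1$ therefore has a rational left inverse.

Suppose now that all $Y_{j\beta}$ are holomorphic for $|z|<\varrho$, where $\varrho\ge\varrho_0$. Put $\varrho'=(\varrho-\kappa)/\theta$. The right side of eq. (17) is holomorphic for $|z|<\varrho'$ and $|t'|<\kappa$. Eq. (19) continues $F$ meromorphically to $|z|<\varrho'$. It has no poles, because the Fourier transforms of its polar coefficients vanish for all small $t'$.

On the regular ball, variation of constants in $P_y(D_z)U=F$ continues $U$ holomorphically to $|z|<\varrho'$. By Lemma 1(ii) and eq. (21), the map $Y\mapsto U$ on this ball is injective for generic $z$. Hence $Y$ continues meromorphically, and eq. (18) remains valid on all of $a^\perp$.

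Suppose $Y$ had a pole at $z_0$. Its leading coefficient would give a polar coefficient $A(i\partial_y)\mu_{z_0}$ of $U$, where $A$ is a nonzero polynomial. Consider

$$\Upsilon(v,y)=\operatorname{Res}_{z=z_0}e^{-izv}U(z).$$

Integration by parts gives $P\Upsilon=\operatorname{Res}e^{-izv}F(z)=0$. Also, $e^{iz_0v}\Upsilon$ is a polynomial in $v$ whose coefficients are, up to nonzero constants, the polar coefficients of $U$. These must therefore vanish near every $y$ with $P_y\not\equiv0$.

By (C1), $A(i\partial_y)\mu_{z_0}$ is then supported in a hyperplane of $a^\perp$. A nonzero operator with constant coefficients preserves the convex hull of a compact support [6, Theorem 4.3.3]. Thus $\mu_{z_0}$ lies in that hyperplane, and it is zero by (F1). This contradicts (C3).

The argument applies to every $j$, and $\varrho'/\varrho\ge(1+\theta)/(2\theta)>1$. Repeating it shows that all $Y_{j\beta}$ are entire.

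**A3. The solution has exponential type zero.** Put

$$g(\varrho)=\log^+\max_{j,\beta}\max_{|z|\le\varrho}|Y_{j\beta}(z)|.$$

Fix $j$ and $\gamma>0$. Constants multiplying $\gamma$ below do not depend on $\gamma$.

Let $v_+$ and $v_-$ be the maximum and minimum of $a\cdot x$ on $S$. For each sign, choose the regular ball and sheet $1$ so that $|h_1-v_\pm|\le\gamma$ and every $h_\nu$ varies by at most $\gamma$. Let $y_0$ be a point of the ball.

By Lemma 1(ii), pairing $F$ with suitable test functions gives a square linear system for the vectors $e^{izh_\nu(y_0)}X_\nu(z)$. Its size is bounded, its entries have exponential type at most $\gamma$, and its determinant is not identically zero. Cramer's rule, Jensen's formula and eq. (19) give

$$X_1(z)=e^{-izv_\pm}\sum_l c_l^\pm(z)\,T(za+t_l'),\qquad M_\varrho(c_l^\pm)\le C\gamma\varrho \tag{22}$$

for large $\varrho$. The components of $c_l^\pm$ are meromorphic of finite order.

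Take a common $\varpi$ in eq. (21) for the two signs. For a sufficiently large fixed $k$, the entire function $Z=D_z^k(\varpi Y)$ is, for either sign, a combination of derivatives of $X_1$ with polynomial coefficients. On $|z|=\varrho$, eq. (17) and Cauchy's estimates bound each fixed derivative of $T(za+t_l')$ by

$$C\varrho^C\exp\big(\max_\pm\operatorname{Re}(izv_\pm)+g(\theta\varrho+2)\big).$$

At each $z$, use eq. (22) with the sign attaining this maximum. The exponential factors involving $v_\pm$ cancel.

Derivatives of $c_l^\pm$ are controlled by the logarithmic derivative lemma: $M_\varrho(c^{(q)}/c)=O(\log\varrho)$ for nonzero meromorphic $c$ of finite order [5]. It follows that the positive part of $\log|Z|-g(\theta\varrho+2)$ has circular average at most $C\gamma\varrho$.

Fix $\theta'\in(\theta,1)$. The Poisson inequality gives $\log|Z|\le g(\theta\varrho+2)+C\gamma\varrho$ on $|z|\le\theta'\varrho$. Integrating $k$ times, dividing by $\varpi$ on the boundary circle, and maximizing over $j$, we obtain

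$$g(\theta'\varrho)\le g(\theta\varrho+2)+C\gamma\varrho \tag{23}$$

for all large $\varrho$. Iteration gives $\limsup g(\varrho)/\varrho\le C\gamma$. Since $\gamma$ is arbitrary, $g(\varrho)=o(\varrho)$.

**A4. The solution is affine.** Since $K$ has type zero, $K(D)$ acts continuously on entire functions of $x$. Applying $P(D)$ to $\mathcal L(K,Q)=0$ gives $P(D)^2(\phi K)=0$. Exponentials span a dense subspace of the entire functions, so

$$\int K(D)(P^kf)\,d\mu=0\qquad(k\ge2,\ f\text{ entire}). \tag{24}$$

Suppose that some $K_j$ is not a polynomial. We construct test functions for which one direction dominates eq. (24).

*Choice of a direction.* Let $b_{jl}$ be $l!$ times the largest modulus of a coefficient of total degree $l$ in $K_j$, in the coordinates of eq. (16). By A3, $\lambda_l=\max_jb_{jl}^{1/l}\to0$. There are infinitely many $q$ with $\lambda_q=\sup_{l\ge q}\lambda_l>0$. For these, put

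$$\sigma=\lambda_q^{1/2},\qquad B_j=\max_{l\ge q}b_{jl}\sigma^{q-l}.$$

Since $b_{jl}\sigma^{q-l}\le\lambda_q^q\sigma^{l-q}$, we have $\max_jB_j=\lambda_q^q$ for large $q$. Along a subsequence, $B_j^{1/q}/\lambda_q\to\gamma_j$, with $\max_j\gamma_j=1$.

By (F2), there is $x_0\in S$ at which $\gamma_j|\partial_{a_j}P(x_0)|$ has a unique positive maximum. Say it occurs at $j=1$. Let $k$ be an index attaining $B_1$. Then $\sigma^{k-q}\ge(\gamma_1+o(1))^q$, and $\sigma\to0$ forces $k/q\to1$. Consequently,

$$b_{jl}\le\frac{B_j}{B_1}\,b_{1k}\,\sigma^{l-k}\quad(l\ge k),\qquad \Big(\frac{B_j}{B_1}\Big)^{1/k}\to\frac{\gamma_j}{\gamma_1}. \tag{25}$$

Let $u$ be a fixed holomorphic function vanishing at $x$. Derivatives of $u^kf$ of order less than $k$ vanish there. For higher orders, apply Cauchy's estimate with radius $2\sigma$ along $a_j$ and radius $\sigma/k$ in the orthogonal coordinates. Summing with eq. (25) gives

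$$|K_j(D)(u^kf)(x)|\le b_{1k}\Big(\frac{\gamma_j}{\gamma_1}|\partial_{a_j}u(x)|+o(1)\Big)^k\sup_{|x'-x|\le3\sigma}|f(x')|. \tag{26}$$

The supremum is over complex $x'$. The estimate is uniform on compact subsets of $\{u=0\}$.

*A local test function.* Use the coordinates $(v,y)$ belonging to $a_1$. Near $x_0$, the surface is a graph $v=h(y)$. Put $u=v-h(y)$. Choose $\varrho$ so small that $u/P$ is holomorphic and bounded on the complex ball $|x-x_0|<6\varrho$, and that

$$(\gamma_j/\gamma_1)|\partial_{a_j}u|<1\quad(j\ne1)\qquad\text{on }S_0=S\cap\{|x-x_0|\le\varrho\}.$$

Let $K_{1k}$ be the degree $k$ part of $K_1$. The function $k!K_{1k}(\nabla u)/b_{1k}$ is a polynomial in $\nabla h$ of degree at most $p$, whose largest coefficient has modulus one. Along a subsequence it converges to $A(\nabla h)$, with $A\neq0$.

By (F2), there is a smooth $\chi(y)$ with $\int_{S_0}A(\nabla h)\chi\,d\mu\ne0$. Its support can be chosen so close to the projection of $x_0$ that it avoids the projection of the shell $S\cap\{\varrho\le|x-x_0|\le2\varrho\}$.

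Let $\chi_k$ be the convolution of $\chi$ with a Gaussian of variance $1/(\Lambda k)$, where $\Lambda$ is fixed below. It is entire, converges to $\chi$ in $C^p$ on real space, and is bounded by $e^{o(k)}$ within $3\sigma$ of real space. By eq. (26), on $S_0$,

$$K_j(D)(u^k\chi_k)=o(b_{1k})\qquad(j\ne1).$$

For $j=1$, terms of degree greater than $k+p$ give zero, because $u^k\chi_k$ has degree $k$ in $v$. Terms of degree $l\in(k,k+p]$ give $O(k!\,b_{1l}/l!)=o(b_{1k})$. The terms of degree $k$ give $(-i)^kk!K_{1k}(\nabla u)\chi_k$. Hence

$$\frac{i^k}{b_{1k}}\int_{S_0}K(D)(u^k\chi_k)\,d\mu\ \longrightarrow\ \int_{S_0}A(\nabla h)\chi\,d\mu\ne0. \tag{27}$$

*An entire test function.* In this paragraph, "near" means within complex distance $3\sigma$. Fix $L$ with $e^L>\max_S|\nabla P|/\gamma_1$, and put $f_k=(u/P)^k\chi_k$. For large $\Lambda$, we have $|f_k|\le e^{-Lk}$ near the shell.

On the ball of radius $6\varrho$ we have $|f_k|\le C^k$. For a large fixed $M$, the Taylor polynomial of $f_k$ of degree $Mk$ at $x_0$ therefore approximates it within $e^{-Lk}$ on the ball of radius $3\varrho$. This polynomial is at most $e^{L'k}$ near $S$, for some constant $L'$. Let $\tilde f_k$ be its product with

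$$\Phi\big(\Lambda'\sqrt k\,[\,2\varrho^2-(x-x_0)\cdot(x-x_0)\,]\big),$$

where $\Phi$ is the entire extension of the normal distribution function. We have

$$|\Phi(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}\Phi(\operatorname{Re}\zeta),\qquad 1-\Phi(\zeta)=\Phi(-\zeta).$$

For large fixed $\Lambda'$, it follows that $\tilde f_k-f_k$ near $S_0$, and $\tilde f_k$ near $S\setminus S_0$, are bounded by $e^{-Lk+o(k)}$.

Apply eq. (26), with $P$ in place of $u$, to these two errors. It shows that $\int K(D)(P^k\tilde f_k)\,d\mu$ differs from $\int_{S_0}K(D)(u^k\chi_k)\,d\mu$ by $o(b_{1k})$. Eqs. (24) and (27) now contradict each other. Thus $K$ is a polynomial.

If $K$ had degree $k\ge2$ and leading form $A$, eq. (24) would give $\int A(\nabla P)f\,d\mu=0$ for all entire $f$. This contradicts (F2). Theorem 3 is proved. ∎

**A5. An inverse that is uniform in the directions.** Regard the coefficients of a polynomial $Q$ of degree at most $m$ as unknown functions of $t$. Let $E_\omega(K,Q)$ be the vector consisting of their gradients, $\mathcal L(K,Q)$, and all $GK$ with $G\in\mathcal G_\omega$. Put $H(K,Q)=\nabla^2K$. By Theorem 3, $H$ vanishes on every local holomorphic solution of $E_\omega=0$.

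We use the linear case of the analytic differential Nullstellensatz, which follows from Riquier's existence theorem [13, Chapters VIII–IX]. It states that a linear differential expression vanishing on all local holomorphic solutions of a linear system with meromorphic coefficients is a meromorphic linear combination of the equations and their derivatives. Clearing denominators gives, for each $\omega$, an operator identity

$$f_\omega H=\mathcal P_\omega E_\omega. \tag{28}$$

Here $f_\omega$ is a nonzero entire function, and $\mathcal P_\omega$ is a matrix of differential operators with entire coefficients.

Call a family of functions or operators *bounded* if it is a bounded subset of a finite-dimensional space. Call a family of functions *normalized* if it is also bounded away from the zero function. By compactness, products of normalized families of entire functions are normalized.

*Lemma 3.* In eq. (28), the $f_\omega$ can be chosen normalized and the $\mathcal P_\omega$ bounded, as $\omega$ ranges over all lists of $2r$ unit vectors.

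*Proof.* We prove the assertion for every real algebraic subset $\Omega$ of this product of spheres. By Noetherian induction, we may assume that $\Omega$ is irreducible and that the assertion holds on its proper algebraic subsets.

For a fixed order of $\mathcal P$, the equation $H=\mathcal PE_\omega$ is a finite linear system over the meromorphic functions. Its entries are polynomials in $\omega$ with entire coefficients. If the augmented matrix has larger maximal rank on $\Omega$ than the coefficient matrix, the system is solvable only within a proper algebraic subset of $\Omega$.

Such subsets have smaller dimension, so countably many cannot cover $\Omega$. By eq. (28), the maximal ranks therefore agree for some order. Cramer's rule gives

$$\Delta_\omega H=\mathcal P_\omega^0E_\omega\qquad(\omega\in\Omega\setminus\Omega'), \tag{29}$$

where $\Delta_\omega$ and $\mathcal P^0_\omega$ are polynomial in $\omega$, and $\Omega'=\{\omega\in\Omega:\Delta_\omega\equiv0\}$ is a proper algebraic subset. If $\Omega'$ is empty, we are done. Otherwise, the Łojasiewicz inequality [1, Section 2.6] gives $c>0$ and an integer $k$ such that

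$$\|\Delta_\omega\|\ge c\vartheta^k,\qquad \vartheta=\operatorname{dist}(\omega,\Omega').$$

Let $\omega'$ be a nearest point of $\Omega'$. The operators in eq. (13) are homogeneous of order at least two, so $E_{\omega'}-E_\omega$ is $\vartheta$ times a bounded operator composed with $H$. The induction hypothesis at $\omega'$ gives

$$fH=\mathcal PE_\omega+\vartheta\,\mathcal SH, \tag{30}$$

with $f$ normalized and $\mathcal P,\mathcal S$ bounded.

For any bounded family $\mathcal S$ of order $l$, we have $f^{l+1}\mathcal S=\mathcal S'\circ f$ with $\mathcal S'$ bounded. After multiplying by a power of $f$, we can therefore substitute eq. (30) into its own last term. Repetition gives an identity of the same form with $\vartheta^k$ in place of $\vartheta$.

Finally, substitute eq. (29), divided by $\|\Delta_\omega\|$, into the last term in the same way. Since $\vartheta^k/\|\Delta_\omega\|$ is bounded, the result has the required form. ∎

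**A6. Proof of Theorem 2.** We first identify the signal by comparing complex zero sets, an idea used in blind deconvolution [9, 3].

*Lemma 4.* Let $(P,\mu)$ and $(P',\mu')$ be admissible of degree $m$. If $\mathcal G_\omega$ annihilates $\log(\hat\mu'/\hat\mu)$ on $B$, then $\mu'$ is a translate of $\mu$, and $P'$ is a multiple of the corresponding translate of $P$.

*Proof.* Each $G\log(\hat\mu'/\hat\mu)$ is meromorphic on $\mathbb C^n$, and so vanishes identically. Suppose the quotient has a zero or a pole along a hypersurface with local equation $f=0$. At a generic point, the pole of order $2r$ shows that $\prod_j(b_j\cdot\nabla f)=0$ for every choice in eq. (13).

Thus $\nabla f$ is parallel to some $a_j$, and the hypersurface is a hyperplane $a_j\cdot t=z$. Condition (C3) excludes this. Hadamard's factorization on complex lines through $0$ now gives $\hat\mu'=e^{i\tau\cdot t}\hat\mu$. Differentiation at $0$ shows that $\tau$ is real. The assertion about $P'$ follows from (F1). ∎

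Suppose eq. (9) fails for every $C$. Then there is a sequence of $(P',\mu',h)$ such that, with

$$K=\log(\hat\mu'/\phi),\qquad \delta=\|K-h\|_B,$$

we have $\delta/d(P',P)\to0$. Since $d\le1$, also $\delta\to0$. We obtain a contradiction by proving $d(P',P)=O(\delta)$ along a subsequence.

By compactness, assume that $(P',\mu')$ and the directions $\omega$ of $h$ converge. Since $GK=G(K-h)$, Lemma 4 applies to the limit. After a fixed translation and rescaling, $(P',\mu')\to(P,\mu)$, and $K\to0$ with all derivatives on $B$. Translation does not change $GK$.

We may also assume that $f_\omega$ converges to a nonzero function. Choose a closed cube inside $B$ on which this limit has no zeros. On the cube, let $\|\cdot\|_{-q}$ be the norm dual to the $C^q$ norm on compactly supported test functions. Fix such a test function $\chi$, real and with integral one.

Put $\tilde K=K-c_0-i\tau\cdot t$, with complex $c_0,\tau$ chosen so that $\int\chi\tilde K=0$ and $\int\chi\nabla\tilde K=0$. Choose $c\in\mathbb C$ so that $Q=cP'(\cdot+\tau)-P$ is orthogonal to $P$. Then $\tau\to0$, $c\to1$, and

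$$\eta=\|\tilde K\|_\infty+\|Q\|\to0.$$

Eq. (12) holds for $(\tilde K,Q)$, so $\|\mathcal L(\tilde K,Q)\|_{-m}\le C\eta^2$. Also $\|G\tilde K\|_{-2r}\le C\delta$. By Lemma 3, for a fixed $q$,

$$\|\nabla^2\tilde K\|_{-q}\le C(\delta+\eta^2).$$

For any test function $\psi$ on the cube, $\psi-\chi\int\psi$ is the divergence of a compactly supported field of $C^q$ norm $O(\|\psi\|_{C^q})$. Using this twice bounds $\|\tilde K\|_{-q}$ by the same quantity. By (F1), the map $Q\mapsto Q(D)\phi$ is injective on the finite-dimensional space $P^\perp$. Eq. (11) therefore gives

$$\|\tilde K\|_{-q}+\|Q\|\le C(\delta+\eta^2). \tag{31}$$

All derivatives of $\tilde K$ are bounded along the sequence. Convolve with a kernel of width $b$ that points into the cube and reproduces polynomials of degree less than $2(n+q)$. This gives

$$\|\tilde K\|_\infty\le Cb^{-n-q}\|\tilde K\|_{-q}+Cb^{2(n+q)}.$$

Optimizing $b$ and using eq. (31), we find $\eta\le C(\delta+\eta^2)^{2/3}$. Since $\eta\to0$, it follows that $\eta=O(\delta^{2/3})$. A second use of eq. (31) gives $\|Q\|=O(\delta)$.

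It remains to make $c$ and $\tau$ real. We have

$$cP'(\cdot+\operatorname{Re}\tau)=P(\cdot-i\operatorname{Im}\tau)+O(\delta).$$

The terms of degree $m$ give $\operatorname{Im}c=O(\delta)$. Taking imaginary parts then gives $\partial_{\operatorname{Im}\tau}P=O(\delta+|\operatorname{Im}\tau|^2)$. By (F2), $\operatorname{Im}\tau=O(\delta)$. Hence $d(P',P)=O(\delta)$, as required.

*Definite leading forms.* Now let $(P,\mu)$ vary along the sequence as well. By Lemma 4, we may assume that both pairs have the same limit. Since $K(-t)=\overline{K(t)}$, a real translation and subtraction of a constant make $K$ orthogonal to the affine functions on $B$. Rescale $P'$ so that $Q=P'-P\perp P$, and put $\eta=\|K\|_B+\|Q\|$. In the Sobolev space $H^{-m}(B)$, eq. (12) gives $\mathcal L(K,Q)=o(\eta)$.

The leading form of $P$ and the symbols of $\mathcal G_\omega$ have no common nonzero complex root. They therefore generate all monomials of some degree $M$. The coefficients can be chosen bounded near the limit, since surjectivity of a matrix is an open condition. Nečas's inequality [11] states that

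$$\|K\|_B\le C\sum_{|\alpha|=M}\|\partial^\alpha K\|_{H^{-M}}+C\|K\|_{H^{-1}}.$$

As $\phi$ is bounded away from zero on $B$, we obtain

$$\eta\le C\big(\delta+o(\eta)+\|Q\|+\|K\|_{H^{-1}}\big). \tag{32}$$

Suppose $\delta/\eta\to0$ along a subsequence. Every weak limit of $(K,Q)/\eta$ solves the system of Theorem 3, and is analytic because $P(D)$ is elliptic. By that theorem, (F1) and the orthogonality conditions, the limit is zero. The embedding $L^2(B)\subset H^{-1}(B)$ is compact, so eq. (32) gives $\eta=o(\eta)$, a contradiction. Hence $\eta=O(\delta)$, which proves the uniform assertion.

*Real $h$.* In this case $\|\operatorname{Im}K\|_B\le\delta$. The limiting translation in Lemma 4 is therefore zero. The real translations used afterwards are bounded linear functionals of $\operatorname{Im}K$, and so are $O(\delta)$. They can be omitted. Theorem 2 is proved. ∎

**A7. Proof of Proposition 2.** Suppose $\mu_z=0$ for some direction $a$. Then $z\ne0$, because $\mu_0$ is a probability measure.

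In cases 1 and 2, each line over a regular ball meets the support in at most two points. Cancellation in eq. (14) requires two points with $e^{iz(h_\nu-h_{\nu'})}<0$. This confines $h_\nu-h_{\nu'}$ to a countable set. By (F3) and (C2), such lines carry no mass, a contradiction.

In case 3, on some regular ball the $\rho_\nu$ have analytic algebraic densities, not all zero. Eq. (14) gives a linear relation among the $e^{izh_\nu}$ with algebraic coefficients. Take a shortest such relation, divide by its first term, and differentiate. By minimality, the ratio of any two terms is constant. Thus some $e^{iz(h_\nu-h_{\nu'})}$ is algebraic. By (F3), its exponent is a nonconstant algebraic function, which is impossible. ∎
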